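# Linear Convergence of SDCA at the Statistical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Xu showed that dual-free SDCA, with one concave sample appended to the data, converges linearly on high-dimensional statistical problems. Their step size is limited by the squared lengths of the samples. With $n$ samples in dimension $p\gg n$, their guarantee is therefore about $p/n$ passes per digit of accuracy. We show that for least squares, with any convex regularizer, the step size of the same algorithm can instead be set by a martingale type constant that is always $O(n)$. For a Gaussian design with condition number $\chi$ and any convex constraint of statistical dimension $d\le cn$, SDCA approaches statistical precision at a cost of $O(n+\chi\min\{n,d\log^3n\})$ iterations per digit. The ambient dimension likewise disappears from the rates for Lasso, group Lasso, corrected Lasso and SCAD. For isotropic designs, $O(1)$ passes per digit suffice even when the constraint is an arbitrary closed set.

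## 1 Introduction

Stochastic first order methods are meant to use fewer passes over the data than batch methods. In high-dimensional estimation, the general guarantees point the other way. Consider

$$
\min_{w\in\mathbb R^p}F(w):=f(w)-\frac\mu2\|w\|^2+r(w),\qquad f(w)=\frac1{2n}\|y-Xw\|^2. \tag{1}
$$

Here $X$ has rows $x_1,\dots,x_n$, the norm is Euclidean, $r$ encodes a penalty or a constraint, and $\mu\ge0$ allows non-convex estimators.

Stochastic dual coordinate ascent, or SDCA (Shalev-Shwartz and Zhang, 2013), needs a strongly convex regularizer. Building on the dual-free form of Shalev-Shwartz (2016), Qu and Xu (2017) add $\frac\nu2\|w\|^2$ to $r$ and cancel it with a concave $(n+1)$-th sample. On problem (1), their method is the following.

> **Algorithm 1 (generalized dual-free SDCA).**
>
> **Input:** step size $\eta$, parameter $\nu>0$, probabilities $q_1,\dots,q_{n+1}\ge\frac1{2(n+1)}$.
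>
> **Initialization:** $\alpha=0\in\mathbb R^n$ and $z=0\in\mathbb R^p$.
>
> **For** $t=0,1,\dots$:
>
> 1. Set $v=\frac1\nu\big(\frac1nX^T\alpha+(\nu+\mu)z\big)$ and $w^t=\arg\min_w\{\frac\nu2\|w-v\|^2+r(w)\}$.
> 2. Draw $i$ with probability $q_i$.
> 3. If $i\le n$, set $\alpha_i\leftarrow\alpha_i+\frac{\eta\nu}{q_i}(y_i-\langle x_i,w^t\rangle-\alpha_i)$. Otherwise set $z\leftarrow z+\frac{\eta\nu}{q_i}(w^t-z)$.

Qu and Xu prove linear convergence under restricted strong convexity, with $\eta\lesssim1/\bar L$ where $\bar L=\frac1n\sum_i\|x_i\|^2$. For standard Gaussian data $\bar L\approx p$, so their bound is $p/n$ passes per digit. On the same problems, batch proximal gradient descent needs $O(1)$ passes per digit (Agarwal et al., 2012).

Does Algorithm 1 really pay for the lengths of the samples? It has a feature that its existing analysis does not exploit. The proximal step is *lazy*, as in dual averaging (Xiao, 2010): $v$ is never overwritten by $w^t$. Sampling errors from different iterations can therefore cancel before the proximal map acts on them. We prove that this cancellation replaces the ambient dimension by the statistical one, with no change to the algorithm except a larger step.

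We make three contributions.

1. For any convex $r$, we prove linear convergence with a step size set by restricted smoothness and a *martingale dimension* $D\le3n$ (Theorem 1). The iterates need not be sparse, and $\nu$ need not lie below the restricted curvature.
2. For Gaussian designs, we bound $D$ by the statistical dimension $d$ up to a factor $\log^3n$ (Proposition 1 and Corollary 1).
3. For isotropic designs, we allow projection onto any closed set (Theorem 2).

For $x_i\sim N(0,\Sigma)$, write $\chi=\sigma_{\max}/\sigma_{\min}$ for the condition number of $\Sigma$, and $\bar p=\operatorname{tr}\Sigma/\sigma_{\min}\ge p$. The bounds on sample gradients per digit compare as follows.

| Method | Bound |
|---|---|
| SDCA, SVRG, SAGA (Qu and Xu, 2017; Qu et al., 2016, 2017; Tang et al., 2017) | $n+\bar p$ |
| Restarted Katyusha (Tang et al., 2018) | $n+\sqrt{n\bar p}$ |
| Batch gradient (Agarwal et al., 2012) | $n\chi$ |
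| SDCA, Corollary 1 | $n+\chi\min\{n,\ d\log^3n\}$ |

**Related work.** For general constraint sets, Oymak et al. (2015) analyze batch projected gradient descent through Gaussian widths, including non-convex sets. Oymak and Soltanolkotabi (2016) add a one-sample method for convex sets, with contraction factor $1-\Theta(1/p)$.

The ambient dimension can also be avoided by using a different algorithm. Examples are sketching (Pilanci and Wainwright, 2014), multistage mirror descent with a mirror map suited to the sparsity structure (Juditsky et al., 2020), and hard thresholding (Li et al., 2016). Poon et al. (2018) allow larger steps for SAGA and SVRG locally, after an active manifold has been identified.

The closest precedent for our mechanism is Steinhardt et al. (2014). They obtain a $k\log p/t$ rate for streaming $k$-sparse regression with lazy soft thresholding. Their proof uses an irrepresentability condition to keep the iterates on the true support. We use no support argument. We know of no earlier global linear rate, free of the sample lengths, for a one-sample Euclidean method with a general regularizer.

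Several of our tools are borrowed. Martingale type is due to Pisier (1975), and Srebro et al. (2011) relate it to the best choice of mirror map; here it enters only the analysis. Tracking a corrected auxiliary sequence is familiar from perturbed iterate analysis (Mania et al., 2017). Proposition 1 uses a standard splitting into bounded and Euclidean-small parts; compare Mendelson (2011).

## 2 Problem setup

Except in Theorem 2 and its corollary, $r:\mathbb R^p\to[0,\infty]$ is closed, proper and convex, with domain $\Omega$. Let $\hat w$ be a global minimizer of (1), and put

$$
G(w)=F(w)-F(\hat w),\qquad \hat\Sigma=\tfrac1nX^TX,\qquad\|u\|_X^2=\langle u,\hat\Sigma u\rangle,\qquad \|u\|_\Sigma^2=\langle u,\Sigma u\rangle.
$$

For a set $V$, write $|m|_V=\sup_{v\in V}|\langle m,v\rangle|$. The letters $c,C$ denote positive universal constants.

### 2.1 Restricted convexity and smoothness

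We assume that there are $0<\kappa\le L$ and $\delta\ge0$ such that, for all $w,w'\in\Omega$,

$$
\frac\kappa2\|w-\hat w\|^2\le G(w)+\delta, \tag{2}
$$

$$
\|w-w'\|_X^2\le L\|w-w'\|^2+\tfrac12\big(G(w)+G(w')\big)+2\delta. \tag{3}
$$

These are versions of restricted strong convexity and restricted smoothness that make sense for any regularizer. Section 3 verifies them in the usual models. There $L$ is of order $\sigma_{\max}$, although $\|\hat\Sigma\|_{\rm op}$ grows with $p/n$.

### 2.2 Martingale dimension

**Definition.** For a bounded $V\subset\mathbb R^n$, let $\Gamma(V)$ be the least constant such that every finite martingale difference sequence $(\zeta_t)$ in $\mathbb R^n$ satisfies

$$
\mathbb E\Big|\sum_t\zeta_t\Big|_V^2\le\Gamma(V)\sum_t\mathbb E\|\zeta_t\|_1^2 .
$$

The *martingale dimension* of the problem is $D=\max\{1,\Gamma(\mathcal V)\}$, where

$$
\mathcal V=\Big\{\frac{X(w-\hat w)}{\sqrt{G(w)+\delta}}:\ w\in\Omega\setminus\{\hat w\}\Big\}.
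$$

The functional $\sqrt\Gamma$ is monotone, homogeneous and subadditive under Minkowski sums. Orthogonality of martingale differences gives $\Gamma(V)\le\sup_{v\in V}\|v\|^2$.

### 2.3 Applying SDCA

Algorithm 1 is that of Qu and Xu (2017) under the substitutions $\tilde\lambda=\nu$, $a_i=\frac{n+1}n\alpha_ix_i$ and $a_{n+1}=(n+1)(\nu+\mu)z$. Their sampling distribution satisfies our condition on $q$, as does the uniform one. If $v$ is updated incrementally, an iteration costs $O(p)$ operations and one proximal step.

## 3 Theoretical Result

### 3.1 Convex $F(w)$

The convex case is $\mu=0$. We allow a small positive $\mu$ in the theorem so that it can be reused in Section 3.2. Put

$$
\kappa_\nu=\min\{\kappa,\nu\},\qquad\Lambda=F(\hat w)+(\nu+\mu)\|\hat w\|^2 .
$$

**Theorem 1.** *Assume (2), (3) and $\mu\le\kappa/16$. Then $D\le3n$. If $0<\nu\le L$ and*

$$
\eta\le\frac1{3000}\min\Big\{\frac1{LD},\ \frac1{n(\nu+\mu)}\Big\},
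$$

*then for every $t\ge0$,*

$$
\mathbb E\|w^t-\hat w\|^2\le\frac{3\Lambda}\nu\Big(1-\frac{\eta\kappa_\nu}{10}\Big)^t+\frac{55\,\delta}{\kappa_\nu},
$$

*where the expectation is over the sampled indices.*

We make three remarks.

1. With $\nu=\kappa$, a digit costs $O(n+DL/\kappa)$ iterations. Since $D\le3n$, this is never worse than the batch bound of $O(L/\kappa)$ passes, whatever the lengths of the samples.
2. Qu and Xu require $\nu$ to be at most the restricted curvature. Here any $\nu$ is allowed, since (3) persists when $L$ is increased. The choice $\nu=L$, $\eta=1/(9000nL)$ gives $O(L/\kappa)$ passes per digit without knowledge of $\kappa$ or $D$.
3. The bound holds at all times, including after the tolerance is reached. The optimum may lie on the boundary of $\Omega$.

For random data, $D$ can be much smaller than $n$. Part (b) below holds for all martingales simultaneously, so it applies even though the algorithm reuses its samples.

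**Proposition 1.** *Let the $x_i$ be independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$. Let $T\subset\mathbb R^p$ be compact, convex and symmetric, with gauge $\|\cdot\|_T$, and let $\omega>0$ satisfy $\omega\ge\mathbb E|x_1|_T$. With probability at least $1-C/n$, both of the following hold.*

*(a) For all $u\in\operatorname{span}T$,*

$$
\tfrac14\|u\|_\Sigma^2-\tfrac{C\omega^2}n\|u\|_T^2\le\|u\|_X^2\le3\|u\|_\Sigma^2+\tfrac{C\omega^2}n\|u\|_T^2 .
$$

*(b) $\Gamma(XT)\le C\omega^2\log^3n$.*

#### 3.1.1 Regression under an arbitrary convex constraint

Let $\mu=0$, and let $r$ be the indicator of a closed convex set $\Omega$ containing the true parameter $w^*$. Let $K$ be the closed cone generated by $\Omega-w^*$, and put

$$
K_1=\{u\in K:\|u\|_\Sigma\le1\},\qquad d=\max\Big\{1,\ \big(\mathbb E\sup_{u\in K_1}\langle x_1,u\rangle\big)^2\Big\}.
$$

Up to an additive $1$, this is the statistical dimension of $\Sigma^{1/2}K$, which is the sample size at which noiseless recovery becomes possible (Amelunxen et al., 2014).

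**Corollary 1.** *Let the $x_i$ be independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$, and let $n\ge Cd$. Fix $\varepsilon\in[d/n,1]$ and set*

$$
\bar D=\min\{n,\ \varepsilon^{-1}d\log^3n\},\qquad\nu=\sigma_{\min}/8,\qquad\eta=\frac{c}{n\sigma_{\min}+\bar D\sigma_{\max}} .
$$

*With probability at least $1-C/n$ over $X$, for every $y$ and every $t$,*

$$
\mathbb E\|w^t-\hat w\|^2\le\frac{3\Lambda}\nu\exp\Big(-\frac{c't}{n+\chi\bar D}\Big)+\frac{C\varepsilon}{\sigma_{\min}}\|\hat w-w^*\|_\Sigma^2 ,
$$

*where $c'>0$ is universal.*

The last term is a tunable multiple of the statistical error, and it vanishes for noiseless data. For fixed $\varepsilon$ and $n\ge\chi d\log^3n$, the number of passes per digit depends on neither $p$ nor $\chi$.

No sparsity is involved. For example, take $\Sigma=I$ and let $\Omega$ be the set of nondecreasing vectors. If $w^*$ has $k$ constant pieces, then $d\le k\log(ep/k)$, while $w^*$ and all iterates may be dense.

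#### 3.1.2 Sparse and group sparse regression

Let $g$ be a norm with dual $g^*$. Suppose it is decomposable over subspaces $\mathcal A\subseteq\mathcal B$, meaning that $g(a+b)=g(a)+g(b)$ for $a\in\mathcal A$ and $b\in\mathcal B^\perp$. Put $\Psi=\sup_{u\in\mathcal B\setminus\{0\}}g(u)/\|u\|$. Assume that for some $0<\kappa_0\le L$ and all $u$,

$$
\kappa_0\|u\|^2-\tau g(u)^2\le\|u\|_X^2\le L\|u\|^2+\tau g(u)^2. \tag{4}
$$

For Gaussian designs, Proposition 1(a) gives (4) with $\kappa_0=\sigma_{\min}/4$, $L=3\sigma_{\max}$ and $\tau=C(\mathbb Eg^*(x_1))^2/n$. For the $\ell_1$ norm and unit variances, $\tau\lesssim(\log p)/n$.

**Corollary 2.** *Let $\mu=0$, let $r=\lambda g$ on $\Omega=\{g\le\rho\}$, and let $w^*\in\mathcal A\cap\Omega$. Assume (4), $\lambda\ge2g^*(\nabla f(w^*))$ and*

$$
\tau\big(\Psi^2/\kappa_0+\rho/\lambda\big)\le c. \tag{5}
$$

*Then for any $\nu\in[\kappa_0/2,L]$ and $\eta=1/(9000nL)$,*

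$$
\mathbb E\|w^t-\hat w\|^2\le\frac{3\Lambda}\nu\exp\Big(-\frac{c\kappa_0t}{nL}\Big)+\frac{C\tau\Psi^2}{\kappa_0}\|\hat w-w^*\|^2. \tag{6}
$$

Up to constants, condition (5) and the tolerance are those of Qu and Xu. The added hypothesis is the upper bound in (4), which holds in their Gaussian Lasso and group Lasso models. For well-conditioned $\Sigma$, the bound falls from $p/n$ passes per digit to $O(1)$.

### 3.2 Non-convex $F(w)$

We first treat the two non-convex estimators considered by Qu and Xu.

**Corollary 3.** *Let $g=\|\cdot\|_1$, let $w^*\in\Omega$ be $s$-sparse, and put $\Psi=\sqrt s$. Assume (4), (5) and $\mu\le\kappa_0/32$. With $\nu$ and $\eta$ as in Corollary 2, the bound (6) holds in both of the following cases.*

*(a) Corrected Lasso. Here $X$ holds covariates corrupted by noise of covariance $\mu I$, $r=\lambda\|\cdot\|_1$ on $\Omega=\{\|w\|_1\le\rho\}$, and $\lambda\ge2\|\nabla f(w^*)-\mu w^*\|_\infty$.*

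*(b) SCAD or MCP. Let $\pi$ be $\lambda$-Lipschitz with $\pi(0)=0$, and let $\pi(t)+\frac\mu2t^2$ be convex and at least $\lambda|t|$. Here $r(w)=\sum_j\pi(w_j)+\frac\mu2\|w\|^2$ on the set $\Omega$ where this sum is at most $\lambda\rho$, and $\lambda\ge2\|\nabla f(w^*)\|_\infty$.*

For nearly isotropic designs, convexity can be dropped entirely. Let $\Omega$ be any closed set with more than one point. Take $r$ to be its indicator, $\mu=0$ and $\nu=1$, so that $w^t$ is any point of $\Omega$ nearest to $v$. For $w^*\in\Omega$, put

$$
\xi=y-Xw^*,\qquad S=\Big\{\frac{w-w^*}{\|w-w^*\|}:w\in\Omega\setminus\{w^*\}\Big\},\qquad\varsigma=\Big|\frac1nX^T\xi\Big|_S .
$$

**Theorem 2.** *Suppose that*

$$
|\langle u,(\hat\Sigma-I)u'\rangle|\le\tfrac1{10}\quad\text{for all }u,u'\in S. \tag{7}
$$

*If $\eta\le10^{-4}/n$, then for every $t$,*

$$
\mathbb E\|w^t-w^*\|^2\le36\,(1-\eta/2)^t\big(\|w^*\|^2+\|\xi\|^2/n\big)+24\,\varsigma^2 .
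$$

**Corollary 4.** *Let $X$ have independent standard Gaussian or uniform $\pm1$ entries. Put $d=(\mathbb E|\mathsf g|_S)^2$ with $\mathsf g\sim N(0,I_p)$. If $n\ge Cd$, then (7) holds with probability at least $1-2e^{-cn}$. If $X$ is Gaussian and $\xi$ is independent of $X$, then for any $a>0$ we have $\varsigma\le(\sqrt d+a)\|\xi\|/n$ with probability at least $1-e^{-a^2/2}$.*

For noise of variance $\sigma^2$, SDCA thus reaches a squared error of order $\sigma^2d/n$ in logarithmically many passes. This matches the batch guarantee of Oymak et al. (2015) up to constants. It covers sparsity constraints, rank constraints and finite sets.

An elementary example shows that enlarging the step of ordinary projected SGD cannot achieve the same.

**Proposition 2.** *Let $p\ge2$, $x_i\in\{\pm1\}^p$, $\Omega=\{\|w\|_1\le1\}$ and $w^*=(1,0,\dots,0)$. Let $w^0=0$ and $w^{t+1}=\Pi_\Omega(w^t+b_tx_{i_t})$, for arbitrary scalars $b_t$ and indices $i_t$. Then $\|w^t-w^*\|\ge(1-2/p)^t$.*

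In this example $S\subseteq\{\|u\|_1\le2\}$, so $d\lesssim\log p$. With $n\asymp\log p$ noiseless random samples, Algorithm 1 needs $O(\log p)$ iterations per digit. Projected SGD needs $\Omega(p)$ under every step size rule.

## 4 Conclusion and future work

On least squares problems, the speed of the algorithm of Qu and Xu can be bounded by the same quantity that governs the sample size, for any convex constraint. The algorithm uses only Euclidean proximal steps. The geometry of the problem enters through the analysis and the step size.

Several points remain open. Our proofs use the squared loss, so they do not cover logistic regression. The numerical constants are crude, including the allowed size of $\mu$. We do not know whether the factor $\log^3n$ is needed. Finally, when $\bar L<LD$ the original bound is the better one, and a single analysis giving both would be useful.

## A Proofs

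We use four published facts. Below, $\mathsf g$ is a standard Gaussian vector.

- **(F1)** (Liaw et al., 2017.) Let $X$ have independent standard Gaussian or uniform $\pm1$ entries, let $S$ be bounded, and let $a\ge0$. With probability at least $1-2e^{-a^2}$,
$$\sup_{u\in S}\big|\|u\|_X-\|u\|\big|\le Cn^{-1/2}\Big(\mathbb E|\mathsf g|_S+a\sup_{u\in S}\|u\|\Big).$$
- **(F2)** (Sudakov's inequality; Vershynin, 2018.) A bounded set $T$ has a Euclidean $\epsilon$-net in $T$ whose log-cardinality is at most $C(\mathbb E|\mathsf g|_T)^2/\epsilon^2$.
- **(F3)** (Gaussian concentration.) If $\varphi$ is $1$-Lipschitz and $a\ge0$, then $\mathbb P(\varphi(\mathsf g)>\mathbb E\varphi(\mathsf g)+a)\le e^{-a^2/2}$.
- **(F4)** (Pinelis, 1994.) For $k\ge2$, vector martingale differences satisfy $\mathbb E\|\sum_tY_t\|_k^2\le(k-1)\sum_t\mathbb E\|Y_t\|_k^2$.

### A.1 Proof of Theorem 1

Set $c_0=1/3000$ and

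$$
\nu'=\nu+\mu,\quad\theta=\eta\nu,\quad\gamma=\eta L,\quad h=\nu/L,\quad\beta=4n\theta,\quad\gamma_0=\eta\kappa_\nu/10 .
$$

The hypotheses give

$$
\theta=\gamma h,\qquad h\le1,\qquad\gamma\le\gamma D\le c_0,\qquad\beta\le\beta\nu'/\nu\le4c_0,\qquad\gamma_0\le\gamma/2 .
$$

Let $\hat\alpha=y-X\hat w$. By optimality, $\hat s=\frac1nX^T\hat\alpha+\mu\hat w$ belongs to $\partial r(\hat w)$. Define

$$
R(u)=r(\hat w+u)-r(\hat w)-\langle\hat s,u\rangle\ge0,\qquad H(u)=\tfrac\nu2\|u\|^2+R(u).
$$

Expanding the quadratic part of $F$ gives

$$
G(\hat w+u)=\tfrac12\|u\|_X^2-\tfrac\mu2\|u\|^2+R(u). \tag{8}
$$

For feasible $\hat w+u$, write $\bar G=G(\hat w+u)+\delta$. By (2) and (8),

$$
\mu\|u\|^2\le\tfrac18\bar G,\qquad\|u\|_X^2\le\tfrac{17}8\bar G . \tag{9}
$$

Every $v\in\mathcal V$ therefore has $\|v\|^2\le3n$, and so $D\le3n$.

Fix an iteration $t$. Let $\mathbb E_t$ denote expectation given the past, and let a superscript $+$ denote the next value. Put

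$$
\tilde\alpha=\alpha-\hat\alpha,\qquad\tilde z=z-\hat w,\qquad\Delta=w^t-\hat w,\qquad U=\tfrac1nX^T\tilde\alpha+\nu'\tilde z .
$$

We abbreviate $G=G(w^t)$, $\bar G=G+\delta$ and $R=R(\Delta)$. We also write

$$
A=\tfrac1n\|\tilde\alpha\|^2,\quad N=\tfrac1n\|\tilde\alpha+X\Delta\|^2,\quad Z=\nu'\|\tilde z-\Delta\|^2,\quad P=\tfrac12A+\tfrac{\nu'}2\|\tilde z\|^2 .
$$

Since $1/q_i\le4n$, the update rule gives

$$
\begin{aligned}
\mathbb E_t\tilde\alpha^+&=\tilde\alpha-\theta(\tilde\alpha+X\Delta),&\qquad\tfrac1n\mathbb E_t\|\tilde\alpha^+-\tilde\alpha\|^2&\le\beta\theta N,\\
\mathbb E_t\tilde z^+&=\tilde z-\theta(\tilde z-\Delta),&\nu'\,\mathbb E_t\|\tilde z^+-\tilde z\|^2&\le\beta\theta Z .
\end{aligned}\tag{10}
$$

The proximal step says that $\Delta$ maximizes $\langle U,\cdot\rangle-H$. Since $H$ is $\nu$-strongly convex, its conjugate $H^*$ is $(1/\nu)$-smooth, $\Delta=\nabla H^*(U)$, and

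$$
\langle U,u\rangle-H(u)\le H^*(U)-\tfrac\nu2\|u-\Delta\|^2\quad\text{for all }u. \tag{11}
$$

Taking $u=0$ shows that $J:=H^*(U)-\frac\nu2\|\Delta\|^2\ge0$.

The first lemma concerns a batch step, which is $1/\gamma$ times as long as the mean step of the algorithm.

**Lemma 1.** *Let $U^\sharp=(1-h)U+h(\nu'\Delta-\hat\Sigma\Delta)$. Then*

$$
H^*(U^\sharp)\le H^*(U)-h\big(J+\tfrac34G-R-\delta\big).
$$

*Proof.* Let $\hat w+u\in\Omega$. Polarization and (8) give

$$
\langle\nu'\Delta-\hat\Sigma\Delta,u\rangle-H(u)=\tfrac\nu2\|\Delta\|^2-(G-R)-G(\hat w+u)+\tfrac12\|u-\Delta\|_X^2-\tfrac{\nu'}2\|u-\Delta\|^2 .
$$

Add $h$ times this identity to $1-h$ times (11), and use $(1-h)\nu+h\nu'\ge\nu=hL$. This gives

$$
\langle U^\sharp,u\rangle-H(u)\le H^*(U)-h\Big(J+G-R+G(\hat w+u)-\tfrac12\|u-\Delta\|_X^2+\tfrac L2\|u-\Delta\|^2\Big).
$$

Apply (3), drop the remaining nonnegative multiple of $G(\hat w+u)$ inside the bracket, and maximize over $u$. ∎

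The second lemma supplies the term $R$ that is missing from Lemma 1. It rests on a cancellation between the true samples and the concave one.

**Lemma 2.** $\ \mathbb E_tP^+\le P-\theta\big(A+Z+R-\tfrac18\bar G\big)+2c_0\theta(N+Z)$.

*Proof.* By (10), the second order terms in $\mathbb E_tP^+-P$ are at most $\frac12\beta\theta(N+Z)$. The first order terms equal $-\theta$ times

$$
A+\tfrac1n\langle\tilde\alpha,X\Delta\rangle+\nu'\langle\tilde z,\tilde z-\Delta\rangle=A+Z+\langle U,\Delta\rangle-\nu'\|\Delta\|^2 .
$$

Moreover,

$$
\langle U,\Delta\rangle=H^*(U)+H(\Delta)\ge\nu\|\Delta\|^2+R. \tag{12}
$$

The claim follows from $\mu\|\Delta\|^2\le\bar G/8$. ∎

*Proof of Theorem 1.*

**Step 1: separate the recent noise.** Define

$$
\zeta_t=\tfrac1n(\tilde\alpha^+-\mathbb E_t\tilde\alpha^+),\qquad m_0=0,\qquad m_{t+1}=(1-\gamma)m_t+\zeta_t,\qquad\bar U=U-X^Tm_t .
$$

By (10), $\mathbb E_tU^+=(1-\gamma)U+\gamma U^\sharp$. Hence

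$$
\bar U^+=(1-\gamma)\bar U+\gamma U^\sharp+\nu'(\tilde z^+-\mathbb E_t\tilde z^+).
$$

The noise of the true samples is absent from this recursion. Smoothness and convexity of $H^*$, together with (10), give

$$
\mathbb E_tH^*(\bar U^+)\le(1-\gamma)H^*(\bar U)+\gamma H^*(U^\sharp)+2c_0\theta Z. \tag{13}
$$

By convexity of $H^*$ and the definition of $\mathcal V$,

$$
H^*(U)-H^*(\bar U)\le\langle m_t,X\Delta\rangle\le|m_t|_{\mathcal V}\sqrt{\bar G}. \tag{14}
$$

Since $0\le\gamma-\gamma_0\le\gamma=\theta/h$, it follows that

$$
(1-\gamma)H^*(\bar U)+\gamma H^*(U)\le(1-\gamma_0)H^*(\bar U)+\gamma_0H^*(U)+\theta\Big(\tfrac18\bar G+\tfrac2{h^2}|m_t|_{\mathcal V}^2\Big).
$$

Combining this with (13) and Lemma 1,

$$
\begin{aligned}
\mathbb E_tH^*(\bar U^+)\le{}&(1-\gamma_0)H^*(\bar U)+\gamma_0H^*(U)-\theta\big(J+\tfrac58\bar G-R-\tfrac74\delta\big)\\
&+\tfrac{2\theta}{h^2}|m_t|_{\mathcal V}^2+2c_0\theta Z .
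\end{aligned}\tag{15}
$$

**Step 2: bound the noise.** The vector $\tilde\alpha^+-\tilde\alpha$ has at most one nonzero entry. Therefore

$$
\mathbb E_t\|\zeta_t\|_1^2\le4n^{-2}\,\mathbb E_t\|\tilde\alpha^+-\tilde\alpha\|^2\le16\theta^2N .
$$

Let $M_0=0$ and $M_{t+1}=(1-\gamma)M_t+16D\theta^2N$. For fixed $t$, the vector $m_t=\sum_{j<t}(1-\gamma)^{t-1-j}\zeta_j$ is a sum of martingale differences. The definition of $D$ thus gives

$$
\mathbb E|m_t|_{\mathcal V}^2\le\mathbb EM_t. \tag{16}
$$

Using $\gamma_0\le\gamma/2$ and $\gamma D\le c_0$, we also have

$$
\tfrac4hM_{t+1}\le(1-\gamma_0)\tfrac4hM_t-\tfrac{2\theta}{h^2}M_t+64c_0\theta N. \tag{17}
$$

**Step 3: combine the potentials.** Let

$$
\Phi_t=H^*(\bar U)+P+\tfrac4hM_t,\qquad W=J+\bar G+A+Z .
$$

Add (15), (17) and Lemma 2, take expectations, and use (16). The terms in $R$ cancel, leaving

$$
\begin{aligned}
\mathbb E\Phi_{t+1}\le{}&(1-\gamma_0)\mathbb E\Phi_t+\gamma_0\mathbb E[H^*(U)+P]+2\theta\delta\\
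&-\theta\,\mathbb E\big[J+\tfrac12\bar G+A+(1-4c_0)Z-66c_0N\big].
\end{aligned}
$$

By (9), $N\le2A+5\bar G$. Since $66c_0\le1/40$, the last bracket is at least $\frac38W$.

Next, $\frac{\nu'}2\|\tilde z\|^2\le Z+\nu'\|\Delta\|^2$. Hence, by (2) and (9),

$$
H^*(U)+P\le J+\tfrac12A+Z+\big(\tfrac32\nu+\mu\big)\|\Delta\|^2\le\frac{25\nu}{8\kappa_\nu}W .
$$

Thus $\gamma_0(H^*(U)+P)\le\frac5{16}\theta W$, and so $\mathbb E\Phi_{t+1}\le(1-\gamma_0)\mathbb E\Phi_t+2\theta\delta$.

At time zero, $\bar U=U=-\nu\hat w-\hat s$. Since $r\ge0$,

$$
H^*(U)=\tfrac\nu2\|\hat w\|^2+r(\hat w)-\min_w\big\{\tfrac\nu2\|w\|^2+r(w)\big\}\le\tfrac\nu2\|\hat w\|^2+r(\hat w).
$$

Also $P=f(\hat w)+\frac{\nu'}2\|\hat w\|^2$ at time zero. Hence $\Phi_0\le\Lambda$, and

$$
\mathbb E\Phi_t\le(1-\gamma_0)^t\Lambda+20\nu\delta/\kappa_\nu. \tag{18}
$$

**Step 4: return to the iterate.** By (12) and Young's inequality,

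$$
R\le\langle U,\Delta\rangle-\nu\|\Delta\|^2\le P+\tfrac12\|\Delta\|_X^2+\tfrac\mu2\|\Delta\|^2 .
$$

So $G\le P+\|\Delta\|_X^2$ by (8). Applying (3) with $w'=\hat w$ gives $\bar G\le2P+2L\|\Delta\|^2+5\delta$. Now $J\ge0$ and (14) imply

$$
\begin{aligned}
\tfrac\nu2\|\Delta\|^2&\le H^*(\bar U)+\tfrac4h|m_t|_{\mathcal V}^2+\tfrac h{16}\bar G\\
&\le H^*(\bar U)+\tfrac4h|m_t|_{\mathcal V}^2+P+\tfrac\nu8\|\Delta\|^2+\tfrac5{16}\delta .
\end{aligned}
$$

By (16), $\frac38\nu\,\mathbb E\|\Delta\|^2\le\mathbb E\Phi_t+\frac5{16}\delta$. Together with (18), this proves the theorem. ∎

### A.2 Proof of Proposition 1

By a linear change of variables and a rescaling of $T$, we may assume $\Sigma=I$ and $\omega=1$. We may also assume $n\ge3$. Every $u\in T$ then has $\|u\|\le\sqrt{\pi/2}<2$.

**(a)** Apply (F1) to $\{u:\|u\|\le1,\ \|u\|_T\le c\sqrt n\}$, with $a=c\sqrt n$ and $c$ small. By homogeneity, with probability at least $1-2e^{-c^2n}$,

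$$
\big|\|u\|_X-\|u\|\big|\le\tfrac12\max\Big\{\|u\|,\ \frac{\|u\|_T}{c\sqrt n}\Big\}\quad\text{for all }u\in\operatorname{span}T .
$$

If the first entry attains the maximum, then $\frac14\|u\|^2\le\|u\|_X^2\le\frac94\|u\|^2$. Otherwise, both $\|u\|^2$ and $\|u\|_X^2$ are at most $C\|u\|_T^2/n$. In either case (a) holds.

**(b)** Suppose $V$ has at most $e^k$ elements, where $k\ge2$, and $\|v\|_\infty\le b$ on $V$. Apply (F4) to $Y_t=(\langle\zeta_t,v\rangle)_{v\in V}$, which satisfies $\|Y_t\|_k\le eb\|\zeta_t\|_1$. This gives

$$
\Gamma(V)\le e^2kb^2. \tag{19}
$$

Let $j_*=\lceil\log_2\sqrt n\rceil$ and $T_0=\{0\}$. For $1\le j\le j_*$, use (F2) to choose a $2^{1-j}$-net $T_j\subseteq T$ with $\log|T_j|\le C4^j$. For $u\in T$, let $u_j$ be a nearest point of $T_j$, so that

$$
u=(u-u_{j_*})+\sum_{j=1}^{j_*}(u_j-u_{j-1}).
$$

The first term has Euclidean norm at most $2/\sqrt n$ and gauge at most $2$. By (a), its image under $X$ has Euclidean norm at most $C$.

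At level $j$ there are at most $e^{k_j}$ links $\ell=u_j-u_{j-1}$, where $k_j=C4^j\ge2$. Each has $\|\ell\|\le6\cdot2^{-j}$, and $X\ell$ has the law of $\|\ell\|\mathsf g$. Let $Q=[-b,b]^n$ with $b=\sqrt{2\log n}$. Then

$$
\mathbb E\operatorname{dist}(\mathsf g,Q)^2=n\,\mathbb E(|\mathsf g_1|-b)_+^2\le ne^{-b^2/2}=1 .
$$

By (F3) and a union bound, with probability at least $1-n^{-2}$ all links at level $j$ satisfy

$$
\operatorname{dist}(X\ell,\|\ell\|Q)\le6\cdot2^{-j}\big(1+\sqrt{2k_j+4\log n}\big)\le C\sqrt{\log n}.
$$

Let $V_j$ consist of the projections of these vectors $X\ell$ onto $\|\ell\|Q$. By (19),

$$
\Gamma(V_j)\le e^2k_j\cdot36\cdot4^{-j}b^2\le C\log n .
$$

Thus $XT$ lies in the Minkowski sum of $V_1,\dots,V_{j_*}$ and a Euclidean ball of radius $Cj_*\sqrt{\log n}$. Subadditivity gives $\sqrt{\Gamma(XT)}\le C\log^{3/2}n$. The total failure probability is at most $C/n$. ∎

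### A.3 Proof of Theorem 2 and Proposition 2

*Proof of Theorem 2.* We now center at the true parameter, putting $\tilde\alpha=\alpha-\xi$, $\tilde z=z-w^*$ and $\Delta=w^t-w^*$. Then (10) still holds, with $\theta=\eta$, $\nu'=1$ and $\beta=4n\eta\le4\cdot10^{-4}$.

On pairs $(a,b)\in\mathbb R^n\times\mathbb R^p$, define

$$
\|(a,b)\|_\circ^2=\tfrac1n\|a\|^2+\|b\|^2,\qquad\mathcal L(a,b)=\tfrac1nX^Ta+b .
$$

By (7), $\|u\|_X^2\le1.1$ on $S$. Cauchy–Schwarz therefore gives $|\mathcal L(a,b)|_S^2\le2.1\|(a,b)\|_\circ^2$.

Let $\psi_t=(\tilde\alpha,\tilde z)$, and define

$$
m_0=0,\qquad m_{t+1}=(1-\eta)m_t+\psi_{t+1}-\mathbb E_t\psi_{t+1},\qquad\bar U=\mathcal L(\psi_t-m_t).
$$

By (10), $\bar U^+=(1-\eta)\bar U+\eta(I-\hat\Sigma)\Delta$. Put $Y=|\bar U|_S^2$, $M=\|m_t\|_\circ^2$ and $Q=\|\psi_t\|_\circ^2$. Then

$$
\begin{aligned}
Y^+&\le(1-\eta)Y+\tfrac\eta{100}\|\Delta\|^2,\\
\mathbb E_tM^+&\le(1-\eta)M+\beta\eta\,(2Q+5\|\Delta\|^2),\\
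\mathbb E_tQ^+&\le(1-\eta)Q+3\eta\|\Delta\|^2 .
\end{aligned}
$$

The first line uses (7) and convexity. The second uses (10) and $N+Z\le2Q+2\|\Delta\|_X^2+2\|\Delta\|^2$. For the third, note that $\eta/q_i\le1$. The sampled block is therefore replaced by a convex combination of itself and $-\langle x_i,\Delta\rangle$, or of itself and $\Delta$ when $i=n+1$.

Since $\|w^t-v\|\le\|w^*-v\|$, we have $\|\Delta\|^2\le2\langle v-w^*,\Delta\rangle$. Also $v-w^*=\bar U+\mathcal Lm_t+\frac1nX^T\xi$. Hence

$$
\|\Delta\|^2\le4|v-w^*|_S^2\le12\,(Y+3M+\varsigma^2). \tag{20}
$$

Set $\Phi=Y+3M+Q/200$. We have $6\beta\le\frac1{400}$ and $\frac1{100}+15\beta+\frac3{200}\le\frac1{24}$. The three recursions and (20) give

$$
\mathbb E_t\Phi^+\le(1-\eta)\Phi+\eta\Big(\frac Q{400}+\frac{\|\Delta\|^2}{24}\Big)\le\Big(1-\frac\eta2\Big)\Phi+\frac\eta2\varsigma^2 .
$$

Initially $\Phi\le3(\|w^*\|^2+\|\xi\|^2/n)$. Iterating and applying (20) once more proves the theorem. ∎

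*Proof of Proposition 2.* Projection onto $\Omega$ is soft thresholding at some level $\vartheta\ge0$. Put $a_t=1-|w_1^t|$, so that $\sum_{j\ge2}|w_j^t|\le a_t$. Summing $|w_j^{t+1}|\ge|b_t|-|w_j^t|-\vartheta$ over $j\ge2$ gives

$$
(|b_t|-\vartheta)_+\le\frac{a_t+a_{t+1}}{p-1}.
$$

On the first coordinate, $|w_1^{t+1}|\le|w_1^t|+(|b_t|-\vartheta)_+$. Hence $a_{t+1}\ge a_t-(a_t+a_{t+1})/(p-1)$, which is $a_{t+1}\ge(1-2/p)a_t$. Finally, $a_0=1$ and $\|w^t-w^*\|\ge a_t$. ∎

### A.4 Proof of Corollaries

*Proof of Corollary 1.* Apply Proposition 1 with $T=K_1-K_1$ and $\omega=2\sqrt d$. Let $\tau=Cd/n$ be the coefficient in part (a). The sample size condition ensures $\tau\le1/128$.

We have $\|u\|_T\le\|u\|_\Sigma$ on $K$. In particular, part (a) shows that $F$ is coercive on $\Omega$, so $\hat w$ exists. Put $\epsilon_*=\|\hat w-w^*\|_\Sigma$. For $w\in\Omega$ and $\Delta=w-\hat w$,

$$
\|\Delta\|_T\le\|w-w^*\|_\Sigma+\epsilon_*\le\|\Delta\|_\Sigma+2\epsilon_* .
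$$

By (8) and part (a), $2G(w)\ge\|\Delta\|_X^2\ge\frac18\|\Delta\|_\Sigma^2-8\tau\epsilon_*^2$. Consequently,

$$
\|\Delta\|_\Sigma^2\le16G(w)+64\tau\epsilon_*^2,\qquad\|\Delta\|_T^2\le32G(w)+9\epsilon_*^2. \tag{21}
$$

The upper bound in part (a) now gives

$$
\|w-w'\|_X^2\le3\sigma_{\max}\|w-w'\|^2+64\tau\big(G(w)+G(w')\big)+36\tau\epsilon_*^2 .
$$

So (2) and (3) hold with $\kappa=\sigma_{\min}/8$, $L=3\sigma_{\max}$ and $\delta=\max\{\varepsilon,18\tau\}\epsilon_*^2\le C\varepsilon\epsilon_*^2$.

By (21), $\mathcal V\subseteq\sqrt{32/\varepsilon}\,XT$. Part (b) and $D\le3n$ give $D\le C\bar D$, and Theorem 1 applies. ∎

*Proof of Corollaries 2 and 3.* We follow the localization argument of Agarwal et al. (2012) and Loh and Wainwright (2015). Let $w=w^*+u\in\Omega$. Decomposability gives

$$
g(w)-g(w^*)\ge g(u_{\mathcal B^\perp})-g(u_{\mathcal B})\ge g(u)-2\Psi\|u\| .
$$

In Corollary 3(b), use the Lipschitz bound on the support of $w^*$ and the lower bound on $\pi$ off it. This gives

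$$
\sum_j\big(\pi(w_j)-\pi(w_j^*)\big)\ge\lambda\big(g(u)-2\Psi\|u\|\big)-\tfrac\mu2\|u\|^2 .
$$

In all three cases, the condition on $\lambda$ then yields

$$
G(w)\ge F(w)-F(w^*)\ge\tfrac12\|u\|_X^2-\tfrac\mu2\|u\|^2+\lambda\big(\tfrac12g(u)-2\Psi\|u\|\big).
$$

We have $g(u)\le2\rho$. By (4) and (5), the first two terms on the right sum to at least $-\tau\rho\,g(u)\ge-\frac\lambda4g(u)$. Therefore

$$
g(u)\le8\Psi\|u\|+\min\{4G(w)/\lambda,\ 2\rho\}.
$$

Apply this to $w$ and to $\hat w$, and use $\min\{a,b\}^2\le ab$. With $\Delta=w-\hat w$ and $\epsilon_*=\|\hat w-w^*\|$, we obtain

$$
g(\Delta)^2\le C\Big(\Psi^2\|\Delta\|^2+\frac\rho\lambda G(w)+\Psi^2\epsilon_*^2\Big). \tag{22}
$$

By (8) and (4), $2G(w)\ge(\kappa_0-\mu)\|\Delta\|^2-\tau g(\Delta)^2$. If the constant in (5) is small enough, (22) gives in turn

$$
\tfrac{\kappa_0}4\|\Delta\|^2\le G(w)+C\tau\Psi^2\epsilon_*^2,\qquad\tau g(\Delta)^2\le\tfrac14G(w)+C\tau\Psi^2\epsilon_*^2 .
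$$

Take $\delta=C\tau\Psi^2\epsilon_*^2$ with $C$ large enough. The first inequality is then (2) with $\kappa=\kappa_0/2$. The second gives (3), by the upper bound in (4) and $g(w-w')^2\le2g(w-\hat w)^2+2g(w'-\hat w)^2$. Since $\mu\le\kappa/16$, Theorem 1 with $D\le3n$ proves (6). ∎

*Proof of Corollary 4.* Apply (F1) with $a=c\sqrt n$ to $S'=(S+S)\cup(S-S)$. This set has radius at most $2$, and $\mathbb E|\mathsf g|_{S'}\le2\sqrt d$. For $n\ge Cd$, we obtain $\big|\|u\|_X^2-\|u\|^2\big|\le\frac15$ on $S'$, and polarization gives (7).

In the Gaussian case, conditionally on $\xi$, the vector $X^T\xi$ has the law of $\|\xi\|\mathsf g$. The bound on $\varsigma$ follows from (F3). ∎
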